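# The Price of Robustness in Distance Metric Learning With Label Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distance metric learning (DML) algorithm is β-robust if one added triplet moves the learnt matrix by at most β. This property has been proposed as a protection against label noise. We ask how much noise a β-robust algorithm can tolerate, and find that strong robustness forces noise to be amplified. Consider unit-trace metrics on $R^D$, learnt deterministically from $n$ triplets at noise level ξ, and let $M=D(D+1)/2$. The best worst-case fraction of misordered triplets tends to ξ when $\beta\gg n^{-1/2}$, to exactly $\min(1,M\xi)$ when $n^{-1}\ll\beta\ll n^{-1/2}$, and to 1 when $\beta\ll n^{-1}$. The lower bound holds whatever loss, prior or inference scheme is used. A single algorithm, based on Steiner points, attains all three limits. We also determine the amplification up to constants for data with a margin, where a weighted large margin method is optimal, and for sampling based learners.**

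***Index Terms*—Distance metric learning, label noise, algorithmic stability, generalization error, Steiner point.**

## I. Introduction

Many DML methods, including large margin nearest neighbor classification (LMNN) [2], learn from triplets. Each triplet states that a point should be closer to a second point than to a third. Wrong labels produce wrong triplets, and a natural defence is to limit the influence of any one of them.

Wang and Tan [1] build a theory on this idea. They define β-robustness, argue that their Bayesian LMNN has it with β of order $1/n$, and deduce learnability in the presence of label noise. The notion is a form of algorithmic stability [3], [4], which had earlier been applied to regularized DML [5]. In these analyses a smaller β improves the bound. The bounds concern a Lipschitz surrogate loss, however, while a nearest neighbor rule depends only on the order of distances. This suggests a question: *among all β-robust algorithms, what is the smallest fraction of misordered triplets that can be guaranteed at noise level ξ?*

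Three lines of earlier work come closest. The first shows that linear classifiers trained with a convex loss amplify noise by the inverse of the margin [6], [7]. Those proofs use convexity, and leave open whether a nonconvex loss or Bayesian averaging can do better while remaining robust. The second treats stability as a constraint on minimax estimation. Chakraborty *et al.* [8] obtain such trade-offs for mean estimation and nonparametric regression. For a bounded mean there is a single transition, at $\beta\asymp1/n$. The third uses topology to limit replicable learning [9]–[11], where the *same* hypothesis must be returned repeatedly. Robustness asks only for nearby parameters, and nearby metrics may order triplets very differently. Helly numbers and continuity of the output have also been used to study the sample complexity of proper learning [12] and data selection [13].

In this work we answer the question, with the exact constant. There is a second transition at $\beta\asymp n^{-1/2}$, and between the two transitions the noise is multiplied by the number of free entries of a symmetric matrix. To our knowledge, neither this intermediate regime nor a noise amplification bound for all β-robust learners was known. The matching upper bound needs no margin, a case in which convex losses give no guarantee for linear classifiers [7].

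Sec. II presents the algorithm and Sec. III the analysis. Sec. IV treats weighted and sampling based learners, and Sec. V concludes. All proofs are in the appendices.

## II. The Proposed Method

### A. Preliminary

Let $D\ge2$, $M_d=d(d+1)/2$ and $M=M_D$. We represent a triplet $(ijl)$ by the matrix

$$z=uu^T-vv^T,\qquad u=x_i-x_j,\quad v=x_i-x_l .$$

A Mahalanobis matrix $A$ then gives $d_{ij}^2-d_{il}^2=\langle A,z\rangle=\mathrm{tr}(Az)$. We say that $A$ *satisfies* $z$ if $\langle A,z\rangle<0$, and *misorders* it otherwise. Exchanging $j$ and $l$ replaces $z$ by $-z$.

The hypothesis class is

$$\mathcal H=\{A\succeq0:\ \mathrm{tr}A=1\},$$

a convex set of dimension $M-1$. Some normalization is necessary, since shrinking the output reduces β without changing any decision. A β-robust learner whose outputs are positive semidefinite with trace at least $t_0$ becomes $(1+\sqrt D)\beta/t_0$-robust after normalization.

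As in [1], the training set $S$ consists of $n$ independent triplets, drawn from a distribution $P$. Let $L_P(A)$ and $L_S(A)$ be the true and empirical fractions of misordered triplets. The *noise level* is

$$\xi(P)=\inf_{A\in\mathcal H}L_P(A).$$

If some metric satisfies all clean triplets and a fraction ξ of them is reversed, then $\xi(P)\le\xi$. The choice of reversed triplets may depend on the features.

### B. Steiner Point Metric Learning

Let $g$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The support function and the Steiner point of a nonempty bounded convex set $K$ are

$$h_K(g)=\sup_{A\in K}\langle g,A\rangle,\qquad \mathrm{st}(K)=E[g\,h_K(g)].\tag{1}$$

Write $Z_S(A)=|S|L_S(A)$ for the number of training errors, and $Z_S^*$ for its minimum over $\mathcal H$. Call $A\in\mathcal H$ *$t$-optimal* if $Z_S(A)\le Z_S^*+t$.

**Algorithm 1** Steiner Point Metric Learning

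**Input:** triplets $S$ and an integer $m\ge1$.

1. For $t=0,\dots,m-1$, let $K_t(S)$ be the convex hull of the $t$-optimal metrics.
2. Return $F_m(S)=\frac1m\sum_{t=0}^{m-1}\mathrm{st}(K_t(S))$.

The algorithm shows what is statistically possible. We do not claim that it is efficient for large $D$.

## III. Theoretic Analysis

### A. Robustness Against Label Noise

A *learner* is a measurable map $F$ from training sets to $\mathcal H$. It is deterministic unless stated otherwise.

*Definition 1 (β-Robustness, after [1]):* A learner $F$ is β-robust at sample size $n$ if, for every training set $S$ of size $n-1$ and every triplet $z$,

$$\|F(S\cup\{z\})-F(S)\|_F\le\beta .$$

*Lemma 1:* $F_m(S)$ is a convex combination of $M$ metrics, each of which is $m$-optimal. Every triplet it misorders is misordered by at least one of them. (The proof is in Appendix A.)

*Theorem 1:* Alg. 1 is $(3\sqrt D/m)$-robust at every sample size. (The proof is in Appendix A.)

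No bound on the norm of the triplets is needed. The proof uses the telescoping of support functions from nested convex body chasing [14].

### B. Generalization Error Under Label Noise

Let $U=\sup_{A\in\mathcal H}|L_P(A)-L_S(A)|$. The error sets are homogeneous halfspaces in $R^M$, so their VC dimension is at most $M$. Hence [16, Th. 8.3.23] there is an absolute constant $C_0\ge1$ such that, for all $P$,

$$EU\le\epsilon_n:=C_0\sqrt{M/n}.\tag{2}$$

We need one auxiliary fact. It is a quantitative form of a theorem of Caponnetto and Rakhlin [15], and we prove it for completeness.

*Lemma 2:* Let Δ be the supremum, over pairs of $m$-optimal metrics, of the $P$-probability that exactly one of the two misorders a triplet. Then $E\sqrt\Delta\le30\sqrt{m\epsilon_n}$. (The proof is in Appendix B.)

*Theorem 2:* For every $P$, Alg. 1 satisfies both

$$E\,L_P(F_m(S))\le M\Big(\xi(P)+\frac mn+2\epsilon_n\Big),\tag{3}$$

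$$E\,L_P(F_m(S))\le\xi(P)+\frac mn+2\epsilon_n+30\sqrt{Mm\epsilon_n}.\tag{4}$$

Suppose further that $L_Q(A^*)=0$ for some $A^*\in\mathcal H$, and that $P$ arises from $Q$ by reversing each triplet $z$ with probability $\nu(z)\le\nu_0<1/2$. Then

$$E\,L_Q(F_m(S))\le\frac{M}{1-2\nu_0}\Big(\frac mn+2\epsilon_n\Big).\tag{5}$$

(The proof is in Appendix C.)

By eq. (3), $n=O(M^3/\varepsilon^2)$ triplets suffice for error $M\xi+\varepsilon$, with $\beta=O(\sqrt DM/(\varepsilon n))$. By eq. (5), random reversals are removed entirely as soon as $n\beta\to\infty$.

### C. A Lower Bound for All Robust Learners

The lower bound uses robustness only through the concentration of the output.

*Definition 2 (Spread):* The spread of a possibly randomized learner at sample size $n$ is

$$s(F)=\sup_P E\|F(S)-EF(S)\|_F .$$

The main geometric step is a system of $M$ triplets that no metric satisfies, although any $M-1$ of them can be satisfied. A generic simplex of constraints will not do, because triplet matrices have rank at most two. Our system perturbs the Selling parameters of lattice reduction [17]. For a subspace $V$, let $\mathrm{tr}_VA$ denote the trace of the compression of $A$ to $V$.

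*Lemma 3:* Let $V\subseteq R^D$ have dimension $d\ge2$. There exist $M_d$ triplets $z_\alpha$, metrics $A_\alpha\in\mathcal H$ supported on $V$, and a vector $w_0\in V$ with $\|w_0\|\le1$, such that:

(a) $\sum_\alpha\langle A,z_\alpha\rangle=\frac12\mathrm{tr}_VA$ for every symmetric $A$;

(b) $\sum_\alpha|\langle A,z_\alpha\rangle|\le(d+1)\|A\|_F$ for every symmetric $A$, and $\|z_\alpha\|_{\rm op}\le5/4$;

(c) $\langle A_\alpha,z_{\alpha'}\rangle\le-2/(9M_d)$ for $\alpha'\ne\alpha$, and $w_0^TA_\alpha w_0\ge1/(9M_d)$.

(The proof is in Appendix D.)

*Theorem 3:* For every $n$, every $\xi\ge0$ and every possibly randomized learner $F$, there is a distribution $P$ on at most $M+1$ triplets with $\xi(P)\le\xi$ and

$$E\,L_P(F(S))\ge\min(1,M\xi)\,\big(1-2(D+1)s(F)\big).\tag{6}$$

If $F$ is deterministic and β-robust, then $s(F)\le\beta\sqrt n$. (The proof is in Appendix E.)

Thus at noise level $1/M$, a learner with $\beta\sqrt n\ll1/D$ can be made to misorder almost every triplet. The noise consists of true reversals, since (a) and (c) show that $A_\alpha$ satisfies $-z_\alpha$.

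Wang and Tan require robustness only against triplets that the Euclidean metric misorders by a fixed amount. At $\xi=1/M$ our proof uses only the $z_\alpha$, which are all of this kind after rescaling. The conclusion at that noise level therefore holds under their weaker requirement too.

### D. The Price of Robustness

Define

$$R_n(\beta,\xi)=\inf_{F\ \beta\text{-robust}}\ \ \sup_{P:\ \xi(P)\le\xi}E\,L_P(F(S)).\tag{7}$$

The following is our main result.

*Theorem 4:* Fix $D\ge2$ and $\xi\in[0,1/2]$. Then

$$\lim_{n\to\infty}R_n(\beta_n,\xi)=\begin{cases}1,& n\beta_n\to0,\\[2pt] \min\Big(1,\dfrac{D(D+1)}2\,\xi\Big),& n\beta_n\to\infty\ \text{ and }\ \sqrt n\beta_n\to0,\\[6pt] \xi,&\sqrt n\beta_n\to\infty.\end{cases}\tag{8}$$

Alg. 1 with $m=\lceil3\sqrt D/\beta_n\rceil$ attains each limit. (The proof is in Appendix F.)

### E. Summary

Robustness is asymptotically free against random reversals, but not against general feature dependent noise. In the middle regime, error $\varepsilon<1$ can be guaranteed in the limit exactly when $\xi\le\varepsilon/M$. The experiments of [1] use $D=100$, for which $M=5050$. Theorem 3 also covers the rate $\beta=O(1/n)$ considered there. It does not contradict bounds on the hinge loss, but it limits what they can imply about the order of distances.

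## IV. Other Variants of LMNN

Wang and Tan compare their method with a weighted variant and a sampling based variant of LMNN. We now determine what weighting and sampling can achieve.

### A. Weighted LMNN

For $0<\theta<1$, define the noise level at margin θ as

$$\xi_\theta(P)=\inf_{A\in\mathcal H}P\big(\langle A,z\rangle\ge-\theta\|z\|_{\rm op}\big).$$

Let $R_n^\theta$ be given by eq. (7) with $\xi_\theta(P)$ in place of $\xi(P)$. Consider the following weighted LMNN, in which each triplet is divided by its norm (with $0/0=0$):

$$\min_{A\in\mathcal H}\ \sum_{z\in S}\max\Big(1+\frac{\langle A,z\rangle}{\theta\|z\|_{\rm op}},\,0\Big)+\frac\lambda2\|A\|_F^2 .\tag{9}$$

*Theorem 5:* Let $\xi\in[0,1/2]$, $n\beta_n\to\infty$ and $\sqrt n\beta_n\to0$. Every limit point of $R_n^\theta(\beta_n,\xi)$ lies between

$$\min\Big(1,\ M\xi,\ \frac{\xi}{30\theta}\Big)\quad\text{and}\quad\min\Big(1,\ M\xi,\ \big(1+\tfrac1\theta\big)\xi\Big).$$

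The bound $(1+1/\theta)\xi$ is achieved by eq. (9) with $\lambda=\sqrt2/(\theta\beta_n)$. (The proof is in Appendix G.)

The upper bound for eq. (9) is the usual hinge loss argument [7]. The new part is the lower bound. For $\theta\ge1/M$, no equally robust method, convex or not, improves on plain normalization by more than a constant factor in the worst case.

### B. Sampling Based Learners

A randomized learner can avoid the factor $M$, but by Theorem 3 its output must then fail to concentrate. The next theorem gives the trade-off. Let $\tilde R_n(s,\xi)$ be given by eq. (7), with the infimum taken over randomized learners of spread at most $s$.

*Theorem 6:* Let $0<s\le1$ and $\xi\in[0,1/2]$. Every limit point of $\tilde R_n(s,\xi)$ lies between

$$\frac1{3000}\min\Big(1,\ M\xi,\ \frac{\xi}{s^2}\Big)\quad\text{and}\quad\min\Big(1,\ M\xi,\ \frac{5\xi}{s^2}\Big).$$

(The proof is in Appendix G.)

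In particular, a posterior sampler that amplifies noise by at most $k\ll M$ must keep a worst-case spread of order at least $k^{-1/2}$, however large the training set is.

## V. Conclusion

We have determined the worst-case noise tolerance of β-robust metric learning. Limiting the influence of a triplet costs nothing asymptotically while that influence stays well above $n^{-1/2}$. Between $n^{-1}$ and $n^{-1/2}$ it multiplies the noise by exactly $D(D+1)/2$.

The results are minimax, so the hard distribution depends on the learner and on $n$. We have not located the transition sharply in $D$: eqs. (4) and (6) place it between $\beta\sqrt n\asymp D^{-1}$ and $\beta\sqrt n\asymp D^{7/2}$.

## Appendix A

*Proof of Lemma 1:*

We first recall why $\mathrm{st}(K)\in K$ even when $K$ is not closed. Gaussian integration by parts gives $\mathrm{st}(K)=E\nabla h_K(g)$. Here $\nabla h_K(g)$ is the almost surely unique maximizer of $\langle g,\cdot\rangle$ on $\bar K$, so $\mathrm{st}(K)\in\bar K$.

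Suppose it lay on the relative boundary. Then it would maximize some functional $\langle B,\cdot\rangle$ that is not constant on $\bar K$, and so would $\nabla h_K(g)$ almost surely. This fails for $g$ near $-B$. Hence $\mathrm{st}(K)$ is in the relative interior of $\bar K$, which is contained in $K$.

The sets $K_t(S)$ increase with $t$, so $F_m(S)\in K_{m-1}(S)$. Carathéodory's theorem in dimension $M-1$ gives the convex combination. If all of its terms satisfy $z$, then so does $F_m(S)$, by linearity. ∎

*Proof of Theorem 1:*

Let $S'=S\cup\{z\}$. Both $Z_{S'}(A)-Z_S(A)$ and $Z^*_{S'}-Z^*_S$ lie in $\{0,1\}$. Therefore $K_t(S')\subseteq K_{t+1}(S)$ and $K_t(S)\subseteq K_{t+1}(S')$ for all $t\ge0$. Put

$$\Gamma(g)=\sum_{t=0}^{m-1}\big(h_{K_t(S')}(g)-h_{K_t(S)}(g)\big).$$

By the first inclusion, the sum is bounded by a telescoping one:

$$\Gamma(g)\le h_{K_m(S)}(g)-h_{K_0(S)}(g)\le\lambda_{\max}(g)-\lambda_{\min}(g)=:W(g).$$

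The second inclusion gives $-\Gamma\le W$ in the same way. By eq. (1) and the Cauchy–Schwarz inequality,

$$m\|F_m(S')-F_m(S)\|_F=\sup_{\|B\|_F=1}E[\langle B,g\rangle\Gamma(g)]\le\sqrt{EW^2}.$$

For unit vectors, $\|uu^T-vv^T\|_F^2\le2\|u-v\|^2$. The Sudakov–Fernique inequality [16] then gives $E\lambda_{\max}(g)\le\sqrt{2D}$, so $EW\le2\sqrt{2D}$. The function $W$ is $\sqrt2$-Lipschitz, so $\mathrm{Var}\,W\le2$ by the Gaussian Poincaré inequality [18]. Thus $EW^2\le8D+2\le9D$. ∎

## Appendix B

*Proof of Lemma 2:*

Write $\epsilon=\epsilon_n$. We may assume $m\epsilon\le1$. Let $k=\lceil m/\epsilon\rceil$. Since $m/\epsilon\le\epsilon^{-2}\le n$, we have $k\le n$. Also $k\epsilon\le2m$.

Form $S'$ by replacing $k$ uniformly chosen entries of $S$ with fresh draws from $P$. Put

$$B(S)=Z_S^*-E[Z^*_{S'}\mid S]+m+kU .$$

As $S'$ and $S$ have the same law, $EB\le3m$.

Fix $S$ and two $m$-optimal metrics $A,A'$. All expectations in the next two paragraphs are conditional on $S$. We have

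$$EZ_{S'}(A)=Z_S(A)+k\big(L_P(A)-L_S(A)\big)\le Z_S^*+m+kU,$$

and likewise for $A'$. Let $Y=Z_{S'}(A)-Z_{S'}(A')$. Since $Z^*_{S'}\le\frac12(Z_{S'}(A)+Z_{S'}(A'))-\frac12|Y|$, we obtain

$$E|Y|\le2B(S).\tag{10}$$

Let μ and $\sigma^2$ be the mean and variance under $P$ of the difference between the error indicators of $A$ and $A'$. Their disagreement probability is $\sigma^2+\mu^2$, and $|\mu|\le m/n+2U$. Let $Y'$ be a copy of $Y$ with the same replaced positions and independent fresh draws. Then $T=Y-Y'$ is a sum of $k$ independent symmetric variables bounded by 2. Hence

$$v:=ET^2=2k\sigma^2,\qquad ET^4\le3v^2+4v .$$

If $v\ge1$, Hölder's inequality gives $E|T|\ge v^{3/2}(ET^4)^{-1/2}\ge\sqrt{v/7}$. In all cases, by eq. (10),

$$\sqrt{2k}\,\sigma\le1+\sqrt7E|T|\le1+6E|Y|\le1+12B(S).$$

These bounds do not depend on the pair $A,A'$. Taking the supremum over pairs and then the expectation over $S$,

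$$E\sqrt\Delta\le\frac{1+36m}{\sqrt{2k}}+\frac mn+2\epsilon\le(27+1+2)\sqrt{m\epsilon}.\qquad∎$$

## Appendix C

*Proof of Theorem 2:*

Every $m$-optimal metric $A$ satisfies

$$L_P(A)\le\xi(P)+m/n+2U.\tag{11}$$

Let $A_1,\dots,A_M$ be the metrics of Lemma 1. The union bound and eq. (2) give eq. (3).

A triplet misordered by $F_m(S)$ is either misordered by $A_1$, or is one on which $A_1$ disagrees with another $A_k$. So

$$L_P(F_m(S))\le L_P(A_1)+\min(1,M\Delta)\le L_P(A_1)+\sqrt{M\Delta},$$

and Lemma 2 gives eq. (4).

For eq. (5), condition on the clean triplet $z$. A metric that satisfies $z$ errs on the observed triplet with probability $\nu(z)$. A metric that misorders $z$ errs with probability at least $1-\nu(z)$. Hence

$$(1-2\nu_0)L_Q(A)\le L_P(A)-L_P(A^*)\le L_P(A)-\xi(P).$$

Apply eq. (11) to each $A_k$ and use the union bound under $Q$. ∎

## Appendix D

*Proof of Lemma 3:*

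Identify $V$ isometrically with $\mathbf 1^\perp\subset R^{d+1}$. Let $w_a=e_a-\mathbf 1/(d+1)$ for $a=0,\dots,d$, and let $\eta=1/(2d)$. For each of the $M_d$ pairs $\alpha=\{a,b\}$, define the triplet

$$z_\alpha=\frac{1-\eta}2(w_a-w_b)(w_a-w_b)^T-\frac{1+\eta}2(w_a+w_b)(w_a+w_b)^T .$$

For symmetric $A$, put $G_{ab}=w_a^TAw_b$. Then $G$ is the compression of $A$ to $V$, extended by zero on $\mathbf 1$. Thus $G\mathbf 1=0$, $\mathrm{tr}\,G=\mathrm{tr}_VA$ and $\|G\|_F\le\|A\|_F$. Expanding gives

$$\langle A,z_\alpha\rangle=-2G_{ab}-\eta(G_{aa}+G_{bb}).\tag{12}$$

For $A=I$ this equals $1/(d+1)$, so the Euclidean metric misorders every $z_\alpha$.

(a) Since $G\mathbf 1=0$, the terms $-2G_{ab}$ sum to $\mathrm{tr}\,G$. Each index lies in $d$ pairs, so the total is $(1-\eta d)\,\mathrm{tr}\,G=\frac12\mathrm{tr}_VA$.

(b) By eq. (12), the sum is at most $\sum_{a,b}|G_{ab}|\le(d+1)\|G\|_F$. Also, $z_\alpha$ is the compression to $V$ of $-(e_ae_b^T+e_be_a^T)-\eta(e_ae_a^T+e_be_b^T)$, whose operator norm is $1+\eta\le5/4$.

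(c) Let $\tau=\eta/(d+1)=1/(4M_d)$. For $\alpha=\{a,b\}$, put

$$r=e_a-e_b,\qquad q=\sum_{c\notin\alpha}e_c-\frac{d-1}2(e_a+e_b),\qquad G=rr^T+\tau qq^T .$$

Both vectors lie in $V$, and $\mathrm{tr}\,G=2+\tau(d^2-1)/2\le9/4$.

For a pair $\{c,c'\}$ disjoint from α we have $G_{cc'}=\tau$, so eq. (12) is at most $-2\tau$. For a pair $\{a,c\}$ with $c\notin\alpha$ we have $G_{ac}=-\tau(d-1)/2$ and $G_{aa}\ge1$. So eq. (12) is at most $\tau(d-1)-\eta=-2\tau$. Pairs $\{b,c\}$ are symmetric. Every diagonal entry of $G$ is at least τ. Now take $A_\alpha=G/\mathrm{tr}\,G$. ∎

## Appendix E

*Proof of Theorem 3:*

Apply Lemma 3 with $V=R^D$. Let $\rho=\min(1,M\xi)$ and $z_0=-w_0w_0^T$. For a probability vector $p=(p_\alpha)$, define

$$P_p=(1-\rho)\delta_{z_0}+\rho\sum_\alpha p_\alpha\delta_{z_\alpha}.$$

By Lemma 3(c), $A_\alpha$ satisfies all these triplets except $z_\alpha$. Hence $\xi(P_p)\le\rho\min_\alpha p_\alpha\le\xi$ for every $p$.

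Let $\bar A(p)=E_{S\sim P_p^n}F(S)\in\mathcal H$. This is a polynomial in $p$, whatever $F$ is. The same source of continuity is used in [9]–[11]. Put

$$h_\alpha(p)=\max\big(\langle\bar A(p),z_\alpha\rangle,0\big),\qquad H(p)=\sum_\alpha h_\alpha(p).$$

Lemma 3(a) gives $H\ge1/2$. So $p\mapsto h(p)/H(p)$ is a continuous map of the simplex into itself, and by Brouwer's theorem it has a fixed point $p$. At this point each $z_\alpha$ has weight proportional to the amount by which the mean output violates it.

If a metric $A$ satisfies $z_\alpha$, then $h_\alpha\le|\langle A-\bar A,z_\alpha\rangle|$. Lemma 3(b) therefore gives

$$\sum_{\alpha:\ A\text{ satisfies }z_\alpha}\frac{h_\alpha}H\le\frac{(D+1)\|A-\bar A\|_F}H .\tag{13}$$

Thus $L_{P_p}(A)\ge\rho\,(1-2(D+1)\|A-\bar A\|_F)$. Setting $A=F(S)$ and taking expectations proves eq. (6).

For the last claim, let $S^{-i}$ be $S$ without its $i$-th entry. The Efron–Stein inequality [18, Th. 3.1] states that $\mathrm{Var}f(S)\le\sum_iE(f(S)-f_i(S^{-i}))^2$ for arbitrary square integrable $f,f_i$. Applied to each matrix entry, it gives

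$$E\|F(S)-EF(S)\|_F^2\le\sum_{i=1}^nE\|F(S)-F(S^{-i})\|_F^2\le n\beta^2.\qquad∎$$

## Appendix F

*Proof of Theorem 4:*

By Theorem 1, the stated choice of $m$ makes Alg. 1 $\beta_n$-robust.

*First regime.* Let $F$ be $\beta_n$-robust, and let $S_\alpha$ consist of $n$ copies of $z_\alpha$ from Lemma 3 with $d=D$. Replacing one triplet moves the output by at most $2\beta_n$. Hence all the $F(S_\alpha)$ lie within $2n\beta_n$ of each other.

Fix $\alpha'$. By Lemma 3(a), some α has $\langle F(S_{\alpha'}),z_\alpha\rangle\ge1/(2M)$. Since $\|z_\alpha\|_F\le2$, the metric $F(S_\alpha)$ misorders $z_\alpha$ once $n\beta_n\le1/(8M)$. The point mass at $z_\alpha$ has noise level 0, and $F$ has error 1 on it.

*Second regime.* Here $m/n\to0$, so eq. (3) gives the upper bound. Theorem 3 gives the lower bound.

*Third regime.* Here $m/\sqrt n\to0$, so eq. (4) gives the upper bound. For the lower bound, take $z=-e_1e_1^T$ and

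$$P=(1-\xi)\delta_z+\xi\delta_{-z}.\tag{14}$$

Every metric has error at least ξ, and $e_1e_1^T$ attains this value. ∎

## Appendix G

Both remaining lower bounds use Lemma 3 on a subspace. Additional triplets prevent the learner from placing its trace outside that subspace.

*Lemma 4:* Let $2\le d\le D$. There is a function ψ, depending only on $d$ and $D$, with $\psi(t)\to0$ as $t\to0$ and the following property. For all $0<\kappa\le1/4$, $0<\zeta\le1$, $\xi\ge0$ and every possibly randomized learner $F$, some $P$ with $\xi(P)\le\xi$ satisfies

$$E\,L_P(F(S))\ge\min(1,M_d\xi)\Big(1-\frac{2(d+1)s(F)}\kappa-\psi(\zeta\kappa)\Big).\tag{15}$$

If $\zeta=1$ and $\theta\le1/(10M_d)$, then also $\xi_\theta(P)\le\xi$.

*Proof:* For $d=D$, use the distribution of Appendix E and $\psi=0$. The margin claim follows from Lemma 3(b) and (c).

For $d<D$, fix $V$ of dimension $d$. Let Π be the law of $uu^T-\zeta w_0w_0^T$, with $u$ uniform on the unit sphere of $V^\perp$. Define $\psi(t)=\Pr((u^Tf)^2<12Dt)$, which is the same for all unit vectors $f\in V^\perp$. With $\rho=\min(1,M_d\xi)$, consider

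$$P_p=(1-\rho)\delta_{z_0}+\rho\Big(p_*\Pi+\sum_\alpha p_\alpha\delta_{z_\alpha}\Big),$$

where $p=(p_*,(p_\alpha))$ is a probability vector. The metric $A_\alpha$ satisfies all these triplets except $z_\alpha$. When $\zeta=1$, Lemma 3 shows that it does so with $\langle A_\alpha,z\rangle<-\|z\|_{\rm op}/(10M_d)$. Choosing α with the smallest $p_\alpha$ proves both claims on the noise level.

Define $\bar A$, $h_\alpha$ and $H$ as in Appendix E, so that $H\ge\frac12\mathrm{tr}_V\bar A$. Let $\phi:R\to[0,1]$ be continuous, equal to 1 on $(-\infty,\kappa]$ and to 0 on $[2\kappa,\infty)$. Brouwer's theorem gives a $p$ with

$$p_*=\phi(\mathrm{tr}_V\bar A),\qquad p_\alpha=\big(1-\phi(\mathrm{tr}_V\bar A)\big)\frac{h_\alpha}H,$$

where the last expression is read as 0 when $\phi=1$. Fix $A\in\mathcal H$ and let $r=\|A-\bar A\|_F$.

If $p_*<1$, then $H\ge\kappa/2$. As in eq. (13), the $z_\alpha$ satisfied by $A$ have total weight at most $(1-p_*)\,2(d+1)r/\kappa$.

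If $p_*>0$ and $\sqrt d\,r\le\kappa$, then $\mathrm{tr}_VA\le3\kappa$. It follows that $w_0^TAw_0\le3\kappa$, and that the compression of $A$ to $V^\perp$ has an eigenvalue at least $1/(4D)$. With $f$ its unit eigenvector, $u^TAu\ge(u^Tf)^2/(4D)$. So $A$ satisfies a draw from Π with probability at most $\psi(\zeta\kappa)$. Without the condition on $r$, this probability is at most $\psi(\zeta\kappa)+\sqrt d\,r/\kappa$.

Together these give $L_{P_p}(A)\ge\rho\,(1-2(d+1)r/\kappa-\psi(\zeta\kappa))$. Set $A=F(S)$ and take expectations. ∎

*Proof of Theorem 5:*

If $\theta>1/30$, the lower bound follows from eq. (14). Otherwise take the largest $d\le D$ with $10\theta M_d\le1$. Since $M_{d+1}\le2M_d$, we have $M_d\ge\min(M,1/(20\theta))$. Apply Lemma 4 with $\zeta=1$ and $s(F)\le\sqrt n\beta_n$. Let $n\to\infty$, and then $\kappa\to0$.

The upper bound $M\xi$ follows from eq. (3), because $\xi(P)\le\xi_\theta(P)$.

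Now let $\ell(A,z)$ be the loss in eq. (9). As $z$ has rank at most two, ℓ is $C_L$-Lipschitz in $A$ with $C_L=\sqrt2/\theta$. Let $A,A'$ be the minimizers before and after adding $z$. Strong convexity gives

$$\lambda\|A-A'\|_F^2\le\ell(A,z)-\ell(A',z)\le C_L\|A-A'\|_F .$$

So the learner is $\beta_n$-robust, and replacing one triplet changes its loss by at most $2C_L\beta_n$. By exchangeability, its expected true loss exceeds its expected training loss by at most this amount [3].

On $\mathcal H$, the loss ℓ dominates the error indicator, is at most $1+1/\theta$, and vanishes on triplets satisfied with margin θ. Comparing the minimizer with any fixed metric, and using $\|A\|_F\le1$, we get

$$E\,L_P(F(S))\le\Big(1+\frac1\theta\Big)\xi_\theta(P)+\frac{C_L}{2n\beta_n}+2C_L\beta_n .$$

The last two terms tend to 0. ∎

*Proof of Theorem 6:*

If $s>1/48$, the lower bound follows from eq. (14). Otherwise take the largest $d\le D$ with $16(d+1)s\le1$. Lemma 4 with $\kappa=1/4$ and $\zeta\to0$ gives $\tilde R_n\ge\frac12\min(1,M_d\xi)$. Either $d=D$, or $M_d\ge\frac3{16}(d+2)^2\ge3/(4096s^2)$. This proves the lower bound.

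For the upper bound we use Maurey's sampling argument [19]. Run Alg. 1 with $m=\lceil n^{3/4}\rceil$, so that $s(F_m)\to0$. Write $F_m(S)=\sum_{j=1}^Mc_jA_j$ as in Lemma 1. The decomposition can be chosen measurably, since the conditions on it are semialgebraic in $S$ and $F_m(S)$.

Draw $k=\lceil4/s^2\rceil\le5/s^2$ of the $A_j$ independently with probabilities $c_j$, and return their average. Given $S$, it has mean $F_m(S)$ and mean squared deviation at most $1/k$. Its spread is therefore at most $s/2+s(F_m)$, which is at most $s$ for large $n$.

The output is a convex combination of at most $\min(k,M)$ metrics, each of them $m$-optimal. By eq. (11), its expected error is at most $\min(k,M)(\xi+m/n+2\epsilon_n)$. ∎

## References

[1] D. Wang and X. Tan, "Robust distance metric learning via Bayesian inference," *IEEE Trans. Image Process.*, vol. 27, no. 3, 2018.

[2] K. Q. Weinberger, J. Blitzer, and L. K. Saul, "Distance metric learning for large margin nearest neighbor classification," in *Proc. NIPS*, 2005.

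[3] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[4] T. Liu, G. Lugosi, G. Neu, and D. Tao, "Algorithmic stability and hypothesis complexity," in *Proc. ICML*, 2017.

[5] R. Jin, S. Wang, and Y. Zhou, "Regularized distance metric learning: Theory and algorithm," in *Proc. NIPS*, 2009.

[6] P. M. Long and R. A. Servedio, "Learning large-margin halfspaces with more malicious noise," in *Proc. NIPS*, 2011.

[7] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," in *Proc. ICML*, 2012.

[8] A. Chakraborty, Y. Luo, and R. F. Barber, "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701, 2026.

[9] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

[10] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," in *Proc. NeurIPS*, 2023.

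[11] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff, "Local Borsuk-Ulam, stability, and replicability," in *Proc. STOC*, 2024.

[12] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. COLT*, 2020.

[13] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, "Data selection for ERMs," arXiv:2504.14572, 2025.

[14] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[15] A. Caponnetto and A. Rakhlin, "Stability properties of empirical risk minimization over Donsker classes," *J. Mach. Learn. Res.*, vol. 7, 2006.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[17] J. H. Conway and N. J. A. Sloane, "Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices," *Proc. Roy. Soc. London A*, vol. 436, 1992.

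[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
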